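# Secret Monitoring in Bayesian Persuasion with Bandit Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committed sender, whose only instrument is information about a fixed state, faces an infinitely lived receiver who can learn privately by experimenting. Each period is audited with probability $\rho$, and an audit reveals that period's action and signal. We show that much depends on whether the receiver sees the audits. In every finite bandit problem whose signals identify the state, and for any stage payoffs, secret audits give the sender her full-monitoring payoff up to $O(1+\log(1/\rho))$ stage payoffs, uniformly in the prior and in the common discount factor $\delta$. With $k$ states she loses nothing once $\rho\ge 1-1/k$. A receiver who is caught deviating is advised, without notice, as if the state might be a different one.

We then study dissuasion from a single risky action when only offenses leave a trace. There, monitoring that the receiver observes is worthless whenever $\rho\le 1-\delta$. With two states and generic signals, the thresholds $1-\delta$ and $1/2$ are sharp. In two-state dissuasion, the value of full monitoring grows like $\log\frac1{1-\delta}$ as $\delta\to1$. Secret monitoring at any fixed positive rate secures asymptotically all of this value, whereas observed monitoring secures an explicit share of order $\rho$.

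**Keywords:** Dynamic persuasion, private experimentation, multi-armed bandit, secret audits, deterrence.

**JEL classification:** C73; D82; D83; K42.

## 1. Introduction

A sender who meets the same receiver repeatedly can use information in two ways. She can move his beliefs with it, as in Kamenica and Gentzkow (2011). She can also pay with it, by promising to say more if he does what she wants. The second use presumes that she knows what he did.

D'Antoni, Lehrer, Solan and Tabbach (2024), henceforth DLST, ask how monitoring affects the sender's power when the receiver also learns by acting. Their receiver is a potential offender who faces a one-armed bandit, and their sender wants him to refrain. With two periods, two states and a binary signal, they find that a sender who observes nothing should speak only at the outset. A sender who observes the action, or a public signal of it, should hold information back as a reward.

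This paper asks how much monitoring the sender needs in a long relationship. The difficulty is that an unobserved deviation gives the receiver lasting private information, which he can combine with every later message. The usual recursion in his belief and his promised payoff is then unavailable, because the sender does not know his belief.

We let the horizon be infinite, and we allow any finite sets of states, actions and signals, and any stage payoffs. Each period is inspected with probability $\rho$. The case $\rho=0$ corresponds to the unconditional scenario of DLST, and $\rho=1$, which we call full monitoring, to their action-based scenario. Between these extremes we compare two regimes:

- *Overt Monitoring*: the receiver sees whatever the sender observes about him.
- *Covert Monitoring*: he knows $\rho$, but he is not told which periods were inspected.

**Efficiency.** Our main result, Theorem 1, says that rare covert audits of actions and signals are almost as good as full monitoring. If the receiver's signals identify the state, the sender loses at most $O(1+\log(1/\rho))$ stage payoffs over the whole relationship. The bound depends neither on the prior nor on the discount factor $\delta$. If there are $k$ states and $\rho\ge1-1/k$, she loses nothing.

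Secrecy is essential. Let $T=1/(1-\delta)$. In the two-state dissuasion game, full monitoring prevents about $K\log T$ more offenses than no monitoring when $T$ is large, for an explicit constant $K$. Theorem 4 shows that covert monitoring prevents about $K\log(\rho T)$ when $\rho T$ is large, so the order of the loss in Theorem 1 cannot be improved. Overt monitoring at a fixed rate prevents about $\varphi(1-\rho)K\log T$, where $\varphi(1-\rho)$ is explicit and of order $\rho$.

**Timing.** Consider dissuasion with any finite number of states, and suppose that only offenses leave a trace. Theorem 2 shows that overt monitoring is of no use if $\rho\le1-\delta$: a single message at the outset is then optimal. The threshold involves neither the payoffs nor the signals. Theorem 3 shows that it is exact when there are two states, signals are generic, and the receiver would experiment if left alone. Under the same conditions, covert monitoring makes delayed disclosure strictly valuable at every $\rho>0$.

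**The "virtual-state" strategy.** The standard punishment in dynamic persuasion is silence. Its weakness is that a deviator who goes on receiving advice can still trust it. We have the sender base her advice on a virtual state instead. This is initially the true state, and she switches it at random, without notice, when she catches a deviation.

A receiver who has deviated even once can then never be sure that the advice concerns the true state. Everything he hears later is worth at most one noisy signal, and he could have produced that signal himself with $O(1+\log(1/\rho))$ experiments. His gain from deviating is therefore bounded, however patient he is. The sender offsets this gain by disclosing the state somewhat early. We show that a single such concession suffices for all periods and histories.

**Our Contribution.** We reduce persuasion of a privately learning, secretly audited receiver to the problem with full monitoring, at a loss of optimal order. For dissuasion, we also find where overt and covert monitoring begin to matter and where they become perfect. The upper bounds on the sender's payoff hold for all her strategies, including those that use the receiver's reports. All results assume commitment, a fixed state, a common discount factor, and inspections that make no errors.

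**Related Literature.** The closest paper is DLST. We take from it the dissuasion game, the question of what monitoring is worth, and the clear-message strategies. Its imperfect monitoring is overt.

Information serves as an incentive in Ely and Szydlowski (2020), Ball (2023) and Zhao, Mezzetti, Renou and Tomala (2024). Zhao et al. assume that actions are perfectly monitored and punish by silence, as does the dynamic benchmark of Li and Lin (2026). Our Proposition 1 is this familiar argument. Liu (2022) asks when dynamic disclosure beats static disclosure in a quitting problem, and in the stationary case finds the answer in the players' relative patience. In Orlov, Skrzypacz and Zryumov (2020) and Bizzotto, Rüdiger and Vigier (2021), outside information arrives exogenously. Matysková and Montes (2023) show, in a static model, that the sender may as well preempt the receiver's learning.

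It is well known that concealing a monitor's observations can strengthen incentives (Abreu, Milgrom and Pearce, 1991; Fuchs, 2007; Rahman, 2012). In those papers incentives come from money or from continuation play. Here they come from information alone, and secrecy lets the sender degrade the reward even when she has not caught the deviation. The device is related to randomized response (Warner, 1965) and to the secret randomization over information structures in Krähmer (2021). On the enforcement side, Lazear (2006) compares announced and unannounced inspections in a static model, and Che, Kim and Mierendorff (2026) study an enforcer who herself explores. The constant $K$ comes from Lai and Robbins (1985).

**The structure of the paper.** Section 2 presents the model and Section 3 two applications. Section 4 treats the benchmarks. Sections 5 and 6 study covert and overt monitoring, Section 7 compares them, and Section 8 summarizes. The proofs are in the appendix.

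## 2. The Model

The state $\theta$ is drawn once from a finite set $\Theta$ with $k\ge2$ elements, according to a full-support prior $p$. The sender ("she") observes it and the receiver ("he") does not. In each period $t=0,1,\dots$:

1. The sender sends a message.
2. The receiver chooses an action $a$ from a finite set $\mathcal A$. He privately observes a signal $y$ from a finite set $Y$, drawn from $f(\cdot\mid\theta,a)$ independently of the past.
3. He files a report, which need not be true.
4. With probability $\rho$, independently of everything else, the period is inspected.

Messages and reports come from finite sets. The messages include all actions and all states, and the reports include all signals. The expected stage payoffs are $u(\theta,a)$ for the receiver and $v(\theta,a)$ for the sender. Whatever the receiver sees of his payoff is part of $y$. Each player maximizes the expected sum of stage payoffs, discounted by $\delta\in(0,1)$ and not normalized. We write $T=1/(1-\delta)$.

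The signals *identify the state* if for all $\theta\ne\theta'$ there is an action $a$ with $f(\cdot\mid\theta,a)\neq f(\cdot\mid\theta',a)$.

Under *audits*, the sender observes $(a,y)$ in inspected periods and nothing in the others. Monitoring is *overt* if the receiver sees her observations, and *covert* if he does not.

The sender commits to a strategy and the receiver best responds, breaking ties in her favor. The strategy sets are compact and the payoffs are continuous, so a Stackelberg equilibrium exists. The sender's equilibrium payoff is $V^O(\rho)$ under overt monitoring and $V^C(\rho)$ under covert monitoring. The regimes coincide at $\rho=0$ and at $\rho=1$, where we write $V^U$ and $V^F$, respectively.

**The dissuasion game.** In this special case the receiver either acts (A) or refrains (R). Refraining gives both players zero and produces a constant signal. Acting costs the sender 1, gives the receiver $m(\theta)\ne0$, and produces a signal with law $f_\theta$. All the $f_\theta$ have the same support. The sets of gain states $\mathcal G=\{m>0\}$ and loss states $\mathcal L=\{m<0\}$ are nonempty.

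For this game we also consider a technology in which, as in DLST, refraining leaves no trace. Under *detection*, the sender observes $(\mathrm A,y)$ if the receiver acts in an inspected period, and nothing otherwise. Detection and audits coincide at $\rho=0$ and at $\rho=1$.

The *two-state game* is the dissuasion game with $\Theta=\{G,L\}$, $m(G)=1$, $m(L)=-c<0$ and $f_G\ne f_L$. We write $q=p(G)$, and $z=q/(1-q)$ for the prior odds.

## 3. Applications

**Tax Enforcement.** In the leading example of DLST, the state is the effectiveness of enforcement, and an evader learns about it from his own experience. An inspection in our sense is a check that informs the agency but carries no sanction, such as a comparison with third-party data. A check that triggers a warning letter is overt, and one that stays in the agency's files is covert.

**Advice.** A platform knows which of several products suits a customer, and earns different margins on them. The customer can learn by trying the products. The platform occasionally obtains records of what he used and how it performed. It may want to encourage some products and discourage others, and Theorem 1 covers all such objectives.

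## 4. Benchmarks: No Information Provision and Full Monitoring

Let $\Delta(\theta,a)=\max_{a'}u(\theta,a')-u(\theta,a)$, and let $\bar\Delta$ be the largest value of $\Delta$. The receiver minimizes his *regret* $\mathbb E\sum_t\delta^t\Delta(\theta,a_t)$.

**No information.** For weights $\mu\in\mathbb R_+^\Theta$, let
$$r(\mu)=\min\ \sum_\theta\mu(\theta)\,\mathbb E_\theta\sum_t\delta^t\Delta(\theta,a_t),$$
where the minimum is over strategies that ignore messages. The function $r$ is concave and homogeneous of degree one.

In the dissuasion game refraining leaves the belief unchanged. The minimum is therefore attained by a *stopping rule*: the receiver acts for $N\le\infty$ periods, where $N$ is a stopping time of his signals, and then refrains forever. In the two-state game,
$$r(w_G,w_L)=T\min_N\big[w_G\,\mathbb E_G\delta^N+c\,w_L\,(1-\mathbb E_L\delta^N)\big],$$
and we abbreviate $r(z,1)$ to $r(z)$. Throughout, a power with exponent $\infty$ is zero.

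Let $S_n$ be the log-likelihood ratio of $G$ to $L$ after $n$ acts. Let $\mathrm{TV}_n$ be the total variation distance between the laws of $n$ signals in the two states. For $\beta\in[0,1)$ define
$$\varphi(\beta)=\inf_{N\ge1}\frac{1-\mathbb E_L\beta^N}{1-\mathbb E_G\beta^N}.\tag{1}$$

**Lemma 1.** *In the two-state game:*

*a) Let $z^*=c\,\varphi(\delta)$. Without information, the receiver strictly prefers to act at odds above $z^*$ and to refrain at odds below $z^*$. Moreover, $r(z)=Tz$ if and only if $z\le z^*$.*

*b) The infimum in (1) is attained by $N^*=\min\{n\ge1:S_n\le0\}$, and*
$$\varphi(\beta)=\exp\Big(-\sum_{n\ge1}\frac{\beta^n}{n}\,\mathrm{TV}_n\Big).\tag{2}$$

*c) The function $r(z)$ is strictly increasing and has a unique positive fixed point $\bar z$. We have $\bar z>z^*$, and $z\le r(z)$ if and only if $z\le\bar z$.*

Formula (2) is an instance of the known link between bandit indices and fluctuation theory; see Kaspi and Mandelbaum (1995).

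**Full monitoring.** An *outcome* is a law of $(\theta,a_0,y_0,a_1,\dots)$ generated by $p$, by $f$, and by a rule $\alpha$ that draws each action given the state and the past actions and signals. A *node* is a sequence $h=(a_0,y_0,\dots,y_{t-1},a_t)$ of positive probability. Let $\mu_h$ be the posterior given $h$, and let
$$U(h)=\mathbb E\Big[\sum_{s\ge t}\delta^{s-t}\Delta(\theta,a_s)\,\Big|\,h\Big].$$

**Proposition 1 (Full Monitoring).** *Under any of the monitoring structures, the outcome of a sender's strategy and a best response satisfies*
$$U(h)\le r(\mu_h)\quad\text{at every node }h.\tag{3}$$
*Under full monitoring, every outcome that satisfies (3) arises in this way. In particular, $V^O(\rho)\le V^F$ and $V^C(\rho)\le V^F$.*

## 5. Covert Monitoring

Let $a^*(\theta)$ be the sender's favorite among the receiver's optimal actions in state $\theta$. There is then a finite $\Lambda\ge0$ such that
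$$v(\theta,a)-v(\theta,a^*(\theta))\le\Lambda\,\Delta(\theta,a)\quad\text{for all }\theta,a.\tag{4}$$
If the signals identify the state, there is $\gamma\in(0,1)$ such that
$$\prod_{a}\sum_y\sqrt{f(y\mid\theta,a)f(y\mid\theta',a)}\le\gamma\quad\text{for all }\theta\ne\theta'.\tag{5}$$
Neither constant depends on $p$, $\delta$ or $\rho$.

**Theorem 1 (Covert Monitoring).** *Consider any game of Section 2 with covert audits, or a dissuasion game with covert detection.*

*a) If $\rho\ge1-1/k$, then $V^C(\rho)=V^F$.*

*b) If the signals identify the state, then for every $\rho\in(0,1]$, every prior and every discount factor,*
$$0\le V^F-V^C(\rho)\le\Lambda\bar\Delta\left(1+|\mathcal A|\left\lceil\frac{\log(4k^2/\rho)}{\log(1/\gamma)}\right\rceil\right).$$

The sender recommends actions as she would under full monitoring, with the virtual state in place of the true one and the receiver's reports in place of his signals. A receiver who obeys and reports truthfully is never misled.

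For part (a), take two states and $\rho=1/2$, and let each exposed deviation flip the virtual state. After one deviation, the virtual state is a fair coin in the receiver's eyes. All later advice is useless to him, exactly as if he had been caught for sure and cut off. This argument needs no assumption on the signals. For example, the principal's value in the two-state model of Zhao et al. (2024) is unchanged if she secretly observes each action with probability one half.

For small $\rho$, the advice after a deviation is still very likely to be correct. What limits its value is that the receiver can experiment. A sample whose size is logarithmic in $1/\rho$ dominates the advice in the order of Blackwell (1953). A deviator's regret is therefore at least $r(\mu)-C$, where $C$ bounds the cost of this sample.

It remains to make (3) hold with slack $C$ wherever the receiver still has regret to bear. Paying $C$ in every period would make the loss depend on the horizon. Instead, the sender grants one credit of at most $C$. She carries it forward with interest and shifts it across histories, in the manner of a promised payoff (Spear and Srivastava, 1987). She discloses the state once the credit covers the regret expected from the next period on.

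## 6. Overt Monitoring

We now turn to the dissuasion game with overt detection. Define *deterrence* as $D=V+Tp(\mathcal G)$, with the same superscripts as $V$. It is the discounted number of acts saved relative to full disclosure.

Let $x=(x_t)_{t\ge0}$ be a nonincreasing sequence in $[0,1]^{\mathcal G}$, and fix two messages $g$ and $\ell$. The *clear-message strategy* $x$ works as follows. In a gain state $\theta$, the sender draws $\tau\le\infty$ with $\mathbb P(\tau>t)=x_t(\theta)$. She sends $g$ in period $\tau$ unless she detected an act earlier. In every other case she sends $\ell$. The receiver *complies* if he refrains until he hears $g$ and acts from then on. His regret is then
$$W(x)=\sum_{\theta\in\mathcal G}p(\theta)m(\theta)\sum_t\delta^tx_t(\theta).$$

After $g$ it is optimal to act forever. A deviation is therefore described by a *plan* $\zeta$, which specifies his actions, given his signals and detections, for as long as he hears only $\ell$. Run $\zeta$ with no messages, and let $\kappa\le\infty$ be the first period with a detection. The regret of $\zeta$ against $x$ is
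$$Z(x,\zeta)=\sum_{\theta\in\mathcal G}p(\theta)m(\theta)\,\mathbb E_\theta\!\!\sum_{t:\,a_t=\mathrm R}\!\!\delta^tx_{\min(t,\kappa)}(\theta)+\sum_{\theta\in\mathcal L}p(\theta)|m(\theta)|\,\mathbb E_\theta\!\!\sum_{t:\,a_t=\mathrm A}\!\!\delta^t.\tag{6}$$
We call $x$ *obeyed* if $W(x)\le Z(x,\zeta)$ for every plan $\zeta$.

**Proposition 2 (Clear Messages).** *Consider a dissuasion game with overt detection and any $\rho\in[0,1]$. For every sender's strategy and best response, there is an obeyed clear-message strategy that yields the same expected discounted number of acts in each gain state, and none in loss states. Hence some clear-message strategy is optimal.*

**Theorem 2 (Overt Monitoring).** *In a dissuasion game with overt detection, if $\rho\le1-\delta$ then $D^O(\rho)=D^U$, and it is optimal to provide information only in period 0.*

Consider a receiver who experiments for a while and then gives up. Postponing information affects him in two ways. He may be detected during the experiment, and then he loses what was postponed. If he is not detected, he has spent part of the waiting time in experiments, so the wait costs him less than it costs a complier. The first effect accumulates at rate $\rho$ and the second at rate $1-\delta$. Postponement can help only if the first rate is the larger.

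Together with Proposition 1, these results give the two extreme values in closed form.

**Proposition 3.** *In the two-state game, $D^U=(1-q)\,T\min(z,z^*)$ and $D^F=(1-q)\,r(\min(z,\bar z))$.*

## 7. The Value of Secrecy

This section concerns the two-state game. We call the signals *generic* if no nonempty finite string of possible signals from acting is equally likely in the two states. For the binary signals of DLST, which are positive with probability $\alpha_G$ or $\alpha_L$, this says that $\log\frac{\alpha_G}{\alpha_L}\big/\log\frac{1-\alpha_L}{1-\alpha_G}$ is irrational.

**Theorem 3 (Exact Thresholds).** *Consider the two-state game with detection, generic signals and $z>z^*$.*

*a) $D^O(\rho)=D^U$ if and only if $\rho\le1-\delta$.*

*b) $D^O(\rho)=D^F$ if and only if $\rho=1$.*

*c) $D^C(\rho)=D^U$ if and only if $\rho=0$.*

*d) $D^C(\rho)=D^F$ if $\rho\ge1/2$. When $z\ge\bar z$, this condition is also necessary.*

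*Parts (c) and (d) hold with audits as well.*

The gap between the regimes can be the entire value of monitoring. If $1/2\le\rho\le1-\delta$, the same inspections are worthless when overt and as good as full monitoring when covert.

The next result measures the gap for patient players, and does not require generic signals. Let
$$I=\sum_yf_L(y)\log\frac{f_L(y)}{f_G(y)},\qquad K=\frac{(1-q)\,c}{I}.$$

**Theorem 4 (Patient Players).** *Fix $q$, $c$, $f_G$ and $f_L$ in the two-state game. With either audits or detection:*

*a) $D^C(\rho)=(1+o(1))\,K\log(\rho T)$ as $\rho T\to\infty$, where $\rho$ may vary with $\delta$. In particular, $D^F=(1+o(1))K\log T$ as $\delta\to1$.*

*b) For fixed $\rho\in(0,1]$, $D^O(\rho)=(1+o(1))\,\varphi(1-\rho)\,K\log T$ as $\delta\to1$.*

*c) There is a constant $C_0$ such that $D^O(\rho)\le C_0(1+\rho\log T)$ for all $\rho\in[0,1]$ and all $\delta$. In particular, $D^U$ is bounded.*

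Since $0\le1-\mathrm{TV}_n\le\gamma^n$, formula (2) gives $\rho\le\varphi(1-\rho)\le\rho/(1-\gamma)$. It also gives $\varphi(1-\rho)<1$ for $\rho<1$.

Theorem 4 shows that Theorem 1(b) is tight in two respects. First, with $T=\rho^{-2}$ and $\rho\to0$, the loss under covert audits is $(1+o(1))K\log(1/\rho)$. Second, under overt audits with any fixed $\rho<1$, the loss is unbounded in $\delta$.

The regimes also need very different inspection rates. Covert inspections at rate $T^{-1/2}$ secure asymptotically half the value of full monitoring. Overt inspections at the much higher rate $1/\log T$ secure a vanishing share.

## 8. Summary

**An overview.** In every finite bandit problem whose signals identify the state, secret audits bring the sender within a horizon-independent distance of her full-monitoring payoff. Overt audits need not do so. Table 1 compares the regimes in the two-state game.

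| Regime | Worthless at all priors iff | As good as full monitoring at all priors iff | Share of the value of full monitoring as $\delta\to1$ |
|---|---|---|---|
| Overt | $\rho\le1-\delta$ | $\rho=1$ | $\varphi(1-\rho)$ |
| Covert | $\rho=0$ | $\rho\ge1/2$ | $1$ |

*Table 1: The two-state game with detection and generic signals. In the last column, $\rho>0$ is fixed.*

**Policy implications.** In the model, notifying an offender that he has been noticed weakens the use of information as a deterrent. The stakes have a limit, however. Even full monitoring saves only about $K\log T$ of the $qT$ acts that follow full disclosure, because a patient offender can learn the state on his own. The virtual-state strategy also requires a commitment to give unreliable advice to those who are caught. The deterrence in Theorem 4(a) is attained without this commitment, by quietly withholding information from them.

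**Future directions.** We have not determined the exact value of covert monitoring for $\rho<1-1/k$. Theorem 1 in its general form also assumes that an audit verifies the signal as well as the action. Audits of actions alone, inspections that make false accusations, and a changing state all remain open.

## Appendix: Proofs

### Proof of Lemma 1

Per unit weight on $L$, a stopping rule $N\ge1$ yields the payoff
$$T(1-\mathbb E_G\delta^N)\left(z-c\,\frac{1-\mathbb E_L\delta^N}{1-\mathbb E_G\delta^N}\right).$$
The factor $T(1-\mathbb E_G\delta^N)$ lies in $[1,T]$. The best payoff from starting with an act therefore has the sign of $z-z^*$. This proves (a).

At odds $z^*$, the rule $N^*$ acts once and then continues optimally. Its payoff is thus zero, so it attains (1) for $\beta=\delta$. Here $\delta\in(0,1)$ is arbitrary, and the case $\beta=0$ is trivial. Sparre Andersen's identity (Feller, 1971, Section XII.7) states that, for any random walk $S_n$ and $N^*=\min\{n\ge1:S_n\le0\}$,
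$$1-\mathbb E\beta^{N^*}=\exp\Big(-\sum_{n\ge1}\frac{\beta^n}n\,\mathbb P(S_n\le0)\Big).$$
Since $\mathbb P_L(S_n\le0)-\mathbb P_G(S_n\le0)=\mathrm{TV}_n$, part (b) follows.

From any odds, a long run of a signal that favors $L$ leads below $z^*$. An optimal rule therefore has $\mathbb E_G\delta^N>0$, and $r$ is strictly increasing. Finally, $r(z)-z$ is concave, is zero at $0$, is positive on $(0,z^*]$, and tends to $-\infty$ because $r\le cT$. This proves (c). ∎

### Proof of Proposition 1

When the receiver is about to take the last action of a node $h$, he can switch to an optimal no-information strategy for $\mu_h$. This gives (3).

Conversely, let the sender recommend actions according to $\alpha$ and fall silent after the first disobedience. A first disobedience at $h$ leads to a continuation regret of at least $r(\mu_h)\ge U(h)$. ∎

### Proof of Theorem 1

Let $\varepsilon=\min\{\rho/(k-1),1/k\}$, and let $Q$ be the stochastic matrix on $\Theta$ whose off-diagonal entries equal $\varepsilon$. Every entry of $Q$ is at least $\rho/k$. If $\rho\ge1-1/k$, every entry equals $1/k$. Define
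$$r^Q(\mu)=\sum_{\omega\in\Theta}r\big((\mu(\theta)Q(\theta,\omega))_{\theta\in\Theta}\big).$$
This is the least regret of a receiver who has belief $\mu$, is told one draw $\omega$ from $Q(\theta,\cdot)$, and gets no other message. The function $r^Q$ is concave and nonnegative.

For part (a), put $C=0$. For part (b), put $C=\bar\Delta|\mathcal A|n$, where $n=\lceil\log(4k^2/\rho)/\log(1/\gamma)\rceil$.

**Step 1: $r(\mu)\le r^Q(\mu)+C$ for every belief $\mu$.** In part (a), $r^Q=r$.

In part (b), let the receiver take each action $n$ times and compute a maximum likelihood estimate of the state. By Markov's inequality for the square root of the likelihood ratio, and by (5), the estimate is wrong with probability at most $(k-1)\gamma^n\le\rho/(4k)$ in each state.

Let $\Pi$ be the stochastic matrix of the estimate given the state. In the norm given by the largest absolute row sum, $\|\Pi-\mathrm{Id}\|\le\rho/(2k)<1/2$. Hence $\Pi$ is invertible and $\|\Pi^{-1}-\mathrm{Id}\|\le\rho/k$. The matrix
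$$\Pi^{-1}Q=Q+(\Pi^{-1}-\mathrm{Id})Q$$
therefore has nonnegative entries, and its rows sum to one.

By passing his estimate through this matrix, the receiver obtains a draw from $Q(\theta,\cdot)$. He can then discard the sample and play as in the definition of $r^Q(\mu)$. The sample costs at most $C$.

**Step 2: Early release.** Fix an optimal outcome under full monitoring. We designate some nodes as *release nodes*. A node is *live* if no earlier node on its path is a release node. In the modified outcome, at the first release node the sender announces the state instead of recommending the action. The receiver plays $a^*(\theta)$ from that period on.

Let $\tilde U(h)$ be the continuation regret at a live node $h$ in the modified outcome. We arrange that
$$\tilde U(h)\le\max\{U(h)-C,\,0\}.\tag{A.1}$$

If $C=0$, release wherever $U(h)=0$. Then $\tilde U=U$, and by (4) the sender loses nothing.

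If $C>0$, we assign to each live node, by induction, a credit $b(h)$ with
$$\min\{C,U(h)\}\le b(h)\le U(h).\tag{A.2}$$
In period 0, set $b(h)=\min\{C,U(h)\}$. Given a live node $h$, let $h'$ denote the random next node. Declare $h$ a release node if $b(h)\ge\delta\,\mathbb E[U(h')\mid h]$. Otherwise,
$$\delta\,\mathbb E[\min\{C,U(h')\}\mid h]\le\min\{C,U(h)\}\le b(h)<\delta\,\mathbb E[U(h')\mid h].$$
A suitable convex combination of the two bounds in (A.2) then gives credits $b(h')$ with
$$\delta\,\mathbb E[b(h')\mid h]=b(h).\tag{A.3}$$
In this case $b(h)<U(h)$, so (A.2) forces $b(h)\ge C$.

Let $\tau\le\infty$ be the period of release and $h_\tau$ the release node. Credits are bounded. Iterating (A.3) thus gives $b(h)=\mathbb E[\delta^{\tau-t}b(h_\tau)\mid h]$ at each live node $h$ of period $t$. Therefore
$$\tilde U(h)=U(h)-\mathbb E[\delta^{\tau-t}U(h_\tau)\mid h]\le U(h)-b(h).$$
This proves (A.1) at live nodes without release. At release nodes $\tilde U=0$.

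At a release node, $U(h)\le\bar\Delta+\delta\,\mathbb E[U(h')\mid h]\le\bar\Delta+b(h)$. By (4), the modification costs the sender at most
$$\Lambda\,\mathbb E[\delta^\tau U(h_\tau)]\le\Lambda\big(\bar\Delta+\mathbb E[\delta^\tau b(h_\tau)]\big)\le\Lambda(\bar\Delta+C).$$
This is the bound in part (b).

It remains to implement the modified outcome. By (A.1), (3) and Step 1,
$$\tilde U(h)\le r^Q(\mu_h)\quad\text{at every live node }h.\tag{A.4}$$

**Step 3: The virtual-state strategy.** The sender keeps a virtual state $\omega$, initially equal to $\theta$. She also keeps a record of her recommendations and the receiver's reports. In each period she draws an action from $\alpha(\cdot\mid\omega,\text{record})$, where $\alpha$ is extended arbitrarily to arguments of probability zero.

- If the record followed by this action is a live node without release, she recommends the action.
- Otherwise she announces $\omega$, and gives no further information.

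The receiver *cheats* in a period before the announcement if he disobeys, or if his report differs from his signal. When an audit exposes cheating, the sender changes $\omega$ with probability $(k-1)\varepsilon/\rho$, to one of the other $k-1$ states chosen uniformly. She makes no other use of audits.

Thus, in every period in which he cheats, $\omega$ makes one transition according to $Q$. The transition is driven by independent randomness that he does not observe.

**Step 4: Cheating is not profitable.** A receiver who never cheats, and who plays $a^*(\omega)$ after the announcement, generates the modified outcome. Consider any pure strategy, and the first time it cheats. Until then $\omega=\theta$, and he knows only the path of nodes and signals.

Let $\omega_1$ be the virtual state at the end of that period. Given $\theta$, it has law $Q(\theta,\cdot)$ and is independent of all that he has seen. The later messages are a randomized function of $\omega_1$, the record, and his own actions, signals and reports. This function does not involve $\theta$. A receiver who was told $\omega_1$ could therefore simulate them. There are two cases.

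- He first cheats by disobeying at a node $h$. His regret from that period on is at least $r^Q(\mu_h)$, which is at least $\tilde U(h)$ by (A.4).
- He obeys at $h$, sees $y$ and misreports it. Let $\mu_{h,y}=\mathbb E[\mu_{h'}\mid h,y]$ be his belief. By concavity and (A.4), his regret from the next period on is at least
$$r^Q(\mu_{h,y})\ge\mathbb E[r^Q(\mu_{h'})\mid h,y]\ge\mathbb E[\tilde U(h')\mid h,y].$$

In both cases the bound is his regret from continuing without cheating. After an announcement that was not preceded by cheating, $a^*(\omega)$ is optimal. Never cheating is therefore a best response. With Proposition 1, this proves the theorem for audits.

**Step 5: Detection.** Apply Proposition 2, whose proof does not use the present theorem, with $\rho=1$. It gives an optimal outcome of the dissuasion game in which $U(h)=0$ at every node that ends with A. Every live node of this kind is a release node. All recommendations before the announcement are thus R.

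The signal of R is constant, so the sender can enter it in the record and ignore reports. The only way to cheat is then to act, and an act is exposed with probability $\rho$. Steps 3 and 4 apply unchanged. ∎

### Proof of Proposition 2

Fix a sender's strategy and a best response $\sigma$, and call the play they generate the *original play*. Let $W$ and $B$ be the parts of its regret that arise in gain states and in loss states.

Let $t_0<t_1<\cdots$ be the periods in which the receiver refrains, with $t_j=\infty$ if there are at most $j$ of them. For $\theta\in\mathcal G$, set
$$x_j(\theta)=\mathbb E_\theta\,\delta^{\,t_j-j}.$$
Since $t_j-j$ is nonnegative and nondecreasing, $x$ is a clear-message strategy. Moreover, $\sum_j\delta^jx_j(\theta)=\mathbb E_\theta\sum_j\delta^{t_j}$. Compliance with $x$ thus yields the required numbers of acts, and $W(x)=W$.

To show that $x$ is obeyed, fix a plan $\zeta$ and consider the following deviation from $\sigma$ against the original strategy of the sender.

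- The receiver runs $\sigma$, files the reports it dictates, and acts whenever it acts.
- In the successive periods in which $\sigma$ refrains, he carries out steps $0,1,2,\dots$ of $\zeta$. He tells $\sigma$ that he refrained.
- Once an act of $\zeta$ is detected, at step $\kappa$, he abandons $\sigma$. He carries out the remaining steps of $\zeta$ in consecutive periods.

To the sender, an undetected act looks the same as refraining. Given $\theta$, we may therefore construct the deviation from an original play and an independent run of $\zeta$. With $i=\min(j,\kappa)$, step $j$ takes place in period $t_i+j-i$. Given the run of $\zeta$, its expected discount factor in a gain state is $\delta^jx_i(\theta)$.

In gain states the receiver errs only at the steps where $\zeta$ refrains. His regret there equals the first term of (6). In loss states, the acts dictated by $\sigma$ are among those of the original play, and step $j$ of $\zeta$ occurs no earlier than period $j$. His regret there is at most $B$ plus the second term of (6).

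Since $\sigma$ is optimal, $W+B\le Z(x,\zeta)+B$. ∎

### Proof of Theorem 2

Let $x$ be obeyed, and let $\bar x$ be the constant sequence with value $(1-\delta)\sum_t\delta^tx_t$. It provides information only in period 0. It has the same deterrence as $x$ under compliance, and $W(\bar x)=W(x)$.

Against $\bar x$, a receiver who hears $\ell$ faces a no-information problem. To show that $\bar x$ is obeyed, it thus suffices to prove $Z(x,N)\le Z(\bar x,N)$ for stopping rules $N$ that depend on signals only.

The second term of (6) is the same on both sides. Fix $\theta\in\mathcal G$ and condition on the signals. If $N=\infty$ he never refrains. If $N=n<\infty$, then
$$\mathbb E\sum_{t\ge n}\delta^tx_{\min(t,\kappa)}(\theta)=T\delta^n\,\mathbb E\,x_J(\theta).$$
Here $J=\kappa$ if $\kappa<n$, and $J=n+J_0$ otherwise, where $J_0$ is independent and $\mathbb P(J_0\ge j)=\delta^j$. Since $1-\rho\ge\delta$,
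$$\mathbb P(J\ge j)=(1-\rho)^{\min(j,n)}\,\delta^{\max(j-n,0)}\ge\delta^j.$$
As $x$ is nonincreasing, $\mathbb E\,x_J(\theta)\le\mathbb E\,x_{J_0}(\theta)=\bar x(\theta)$. This gives the required inequality.

By Proposition 2, a constant sequence is optimal. Whether a constant sequence is obeyed does not depend on $\rho$, so $D^O(\rho)=D^U$. ∎

### Proof of Proposition 3

Describe a clear-message strategy by the odds $z_t=zx_t$. Its deterrence is $(1-q)\sum_t\delta^tz_t$. A constant sequence is obeyed if and only if $z_0\le z^*$, so Theorem 2 gives $D^U$.

Under full monitoring, (3) reads
$$\sum_{s\ge t}\delta^{s-t}z_s\le r(z_t)\quad\text{for all }t.$$
Put $\hat z=\min(z,\bar z)$. At $t=0$ the constraint gives $z_0\le r(z_0)$. Hence $z_0\le\hat z$ and $\sum_t\delta^tz_t\le r(\hat z)$.

Conversely, $\hat z\le r(\hat z)\le T\hat z$. We can thus obtain $\sum_t\delta^tz_t=r(\hat z)$ with $z_t=\hat z$ for $t<n$, $z_n\le\hat z$, and $z_t=0$ for $t>n$, for some $1\le n\le\infty$. The constraints for $t<n$ hold because their left side is nonincreasing in $t$. The others hold because $z_t\le r(z_t)$. ∎

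We record two facts about the two-state game, valid under every monitoring structure. As before, $W$ and $B$ denote the regret of a best response in $G$ and in $L$, so that deterrence equals $W-B/c$.

First, if the states have weights $(w_G,w_L)$, then
$$W\le w_L\,\bar z.\tag{A.5}$$
This is trivial if either weight is zero. Otherwise, the outcome is feasible under full monitoring by Proposition 1. By Proposition 2, $W$ is then the deterrence of an obeyed clear-message strategy, and Proposition 3 applies.

Second, the play after any receiver's history of positive probability is again generated by a sender's strategy and a best response, for the updated weights. Indeed, the sender can draw her own past from its conditional law given the state and that history.

### Proof of Theorem 3

In parts (a)–(c), regret and deterrence are divided by $1-q$.

**Proof of Part (a).** By Theorem 2, we may assume $\rho>1-\delta$. Let $r_1(z)$ be the least no-information regret when the receiver must act in period 0. It is the minimum of a compact family of affine functions, and $r_1(z^*)=Tz^*$.

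With generic signals, odds that start at $z^*$ never return to it. So $N^*$ is the only minimizer at $z^*$, and $r_1$ is differentiable there, with derivative $s=T\,\mathbb E_G\delta^{N^*}>0$.

Take $z_0=z^*+\varepsilon$ and $z_t=z^*-\eta\varepsilon$ for $t\ge1$, where $\varepsilon,\eta>0$. Under compliance, regret and deterrence both equal
$$Tz^*+\varepsilon(1-\delta T\eta).$$
A plan that refrains in period 0 gains nothing, because $z_1<z^*$. A plan that acts in period 0 has regret at least
$$\rho\,r_1(z_0)+(1-\rho)\,r_1(z_1)=Tz^*+s\varepsilon\big(\rho-(1-\rho)\eta\big)+o(\varepsilon).$$

At $\eta=(1-\delta)/\delta$ we have $1-\delta T\eta=0$ and $\rho-(1-\rho)\eta=(\rho-1+\delta)/\delta>0$. For slightly smaller $\eta$, therefore,
$$0<1-\delta T\eta<s\big(\rho-(1-\rho)\eta\big).$$
For small $\varepsilon$, the strategy is obeyed and its deterrence exceeds $Tz^*$.

**Proof of Part (b).** Suppose $\rho<1$ and $D^O(\rho)=D^F$. Some obeyed clear-message strategy then has $\sum_t\delta^tz_t=r(\hat z)$. The receiver can ignore all messages after the first, so $z_0\le r(\hat z)\le r(z_0)$. Hence $z_0=\hat z>z^*$.

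Since $r(\hat z)<T\hat z$, we have $z_t<z_0$ for all large $t$. In state $G$, an optimal stopping rule for $\hat z$ stops without having been detected with positive probability. By (6), its regret is strictly below $r(\hat z)$, a contradiction.

**Proof of Part (c).** Let $\rho>0$, and set
$$z_0=z^*+\varepsilon,\qquad z_1=\min\Big\{z^*,\frac{r(z_0)-z_0}{\delta T}\Big\},\qquad\xi=1-\frac{z_1}{z_0}.$$
As $\varepsilon\downarrow0$, $\xi\to0$. Choose $\varepsilon$ so small that $z_0\le z$, $z_1>0$ and $(1-\rho)\xi\le\rho$.

In period 0 the sender sends $g$ only in state $G$, in such a way that the odds after $\ell$ are $z_0$. After $\ell$, she sends one more informative message, in period 1.

- If she observed no act, it is $g$ with probability $\xi$ in $G$, and never in $L$.
- If she observed an act, it is $g$ with probability $(1-\rho)\xi/\rho$ in $L$, and never in $G$.

If the receiver acts after the first $\ell$, then $g$ has probability $(1-\rho)\xi$ in both states, whatever his signal. His regret is thus at least $r(z_0)$. If he refrains, then compliance is optimal afterwards, since $z_1\le z^*$. His regret is
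$$z_0+\delta Tz_1=\min\{Tz^*+\varepsilon,\ r(z_0)\}.$$
He therefore complies. Deterrence equals the last expression, which exceeds $Tz^*$.

**Proof of Part (d).** Sufficiency is Theorem 1(a). Suppose that $z\ge\bar z$ and $\rho<1/2$, and that some strategy and best response $\sigma$ attain $D^F=(1-q)\bar z$. We may take $\sigma$ to be pure.

Apply (A.5) after each message of period 0. It follows that $B=0$, and that (A.5) is an equality after each such message. Fix one with weights $(w_G,w_L)$ and $w_L>0$. Since $B=0$, the receiver refrains after it, so
$$w_G\le w_L\bar z\le r(w_G,w_L).$$
By Lemma 1(c), $w_G=w_L\bar z$. All his regret is thus incurred in period 0, and he makes no mistake in period 1. Hence there is a set $E$ of period-1 messages that has probability 1 in $G$ and 0 in $L$ when period 0 is not inspected.

Let him instead file the same report and act until the odds, computed from $\bar z$ and his signals alone, are at most $z^*$. This gives the same regret, $w_Lr(\bar z)=w_L\bar z$. Whatever his signals, $E$ now has probability at least $1-\rho$ in $G$ and at most $\rho$ in $L$.

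Take two signals with log-likelihood ratios $s_+>0$ and $s_-<0$. By genericity $s_+/s_-$ is irrational, so the numbers $is_++js_-$ with integers $i,j\ge1$ are dense in $\mathbb R$. Choose $i,j$ with
$$z^*\max\Big\{e^{s_-},\frac\rho{1-\rho}\Big\}<\bar z\,e^{is_++js_-}\le z^*.$$
After $i$ signals of the first kind followed by $j$ of the second, the rule stops exactly at the end of the string. This string occurs together with $E$ with positive probability, and then the true odds exceed $z^*$. By continuing there he does strictly better, which contradicts the optimality of $\sigma$. ∎

### Proof of Theorem 4

For $\lambda>0$, let $N_\lambda=\min\{n:S_n\le-\lambda\}$. This is the one-sided test of Wald (1947). Part (b) of the next lemma is a discounted version of the bound of Lai and Robbins (1985).

**Lemma 2.** *a) $\mathbb E_LN_\lambda\le\lambda/I+O(1)$, and $\mathbb P_G(N_\lambda=n)\le e^{-\lambda}\,\mathbb P_L(N_\lambda=n)$ for every finite $n$.*

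*b) For fixed $w_L>0$ and for $w_G\le1$, $r(w_G,w_L)=(1+o(1))\,\frac{c\,w_L}{I}\log(w_GT)$ as $w_GT\to\infty$.*

*c) $\bar z=O(1+\log T)$.*

*Proof.* In state $L$, the walk $-S_n$ has drift $I$ and bounded steps. Part (a) follows from Wald's identity and from $\mathbb P_G(N_\lambda=n)=\mathbb E_L[e^{S_n};N_\lambda=n]$. Consequently,
$$r(w_G,w_L)\le w_GTe^{-\lambda}+c\,w_L\,\mathbb E_LN_\lambda.$$
Taking weights $(\bar z,1)$ and $\lambda=\log(T(1+\bar z))$ gives (c). Taking $\lambda=\log(w_GT)$ gives the upper bound in (b).

For the lower bound, keep $\lambda=\log(w_GT)$, let $N$ be optimal, and put $n=\lfloor(1-2\varepsilon)\lambda/I\rfloor$. Since $T\ge e^\lambda$, we have $\delta^n\to1$. The regret is at least $e^\lambda\delta^n\mathbb P_G(N\le n)$, so $\mathbb P_G(N\le n)=O(\lambda e^{-\lambda})$. By the law of large numbers,
$$\mathbb P_L(N\le n)\le\mathbb P_L\big(-S_n>(1-\varepsilon)\lambda\big)+e^{(1-\varepsilon)\lambda}\,\mathbb P_G(N\le n)\to0.$$
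The regret in $L$ is therefore at least $(1-o(1))\,c\,w_Ln$. Now let $\varepsilon\downarrow0$. ∎

The *deadline strategy* $n$ is the clear-message strategy with $x_t=1$ for $t<n$ and $x_t=0$ for $t\ge n$. Under compliance, regret and deterrence equal $qT(1-\delta^n)$. This is at most $qn$, and it is $(1+o(1))qn$ when $n/T\to0$.

A clear-message strategy that is obeyed under detection is also obeyed under audits. The sender can ignore audits of periods without an act, and to the receiver they are at most an independent coin.

**Step 1: The lower bound in Part (a).** Use the deadline $n=\lfloor r(\rho q,1-q)/q\rfloor$. Under covert monitoring a plan depends on signals only. Suppose it first acts in period $t<n$. With probability $\rho$, independently of the signals, this act is detected and $g$ is never sent.

By (6), the regret from period $t$ on is at least $\delta^tr(\rho q,1-q)\ge\delta^tqn$. This is no less than under compliance. A plan that does not act before period $n$ gains nothing either. Lemma 2(b) gives the bound.

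**Step 2: The upper bound in Part (a).** Fix a sender's strategy and a best response $\sigma$. It suffices to bound $W$. If $\rho\ge(\log T)^{-2}$, then $\log(\rho T)=(1+o(1))\log T$, and $W\le r(q,1-q)$ is enough.

Assume therefore that $\rho<(\log T)^{-2}$, and put $\lambda=\log(\rho T)+\log\log(\rho T)$. Consider the following deviation.

- The receiver runs $\sigma$ and files its reports.
- Whenever $\sigma$ refrains he performs a *test act*, which he hides from $\sigma$. He does so until the rule $N_\lambda$, applied to the signals of the test acts, stops.
- He applies the rule $N_{\log T}$ to the signals of the acts that $\sigma$ dictates. If this rule stops, he refrains forever.

Given the state, draw the two kinds of signals from two independent streams. Couple the deviation with the original play, using the same stream for $\sigma$, the same inspections and the same randomizations. The test stream is independent of the original play. Until a test act is inspected or the second rule stops, $\sigma$ and the sender behave as in the original play. Given the state and both streams, the probability that some test act is inspected is at most $\rho N_\lambda$.

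In state $L$, the regret is thus at most
$$B+(1-q)c\,\big(\mathbb E_LN_\lambda+\rho\,\mathbb E_LN_\lambda\cdot\mathbb E_LN_{\log T}\big)\le B+(1+o(1))K\lambda,$$
because $\rho\log T\to0$.

In state $G$ he errs only if one of the two rules stops. There are three cases.

- The second rule stops. This has probability at most $1/T$, and contributes at most 1.
- Only the first rule stops, and no test act is inspected. He then errs only where the original play does. This contributes at most $e^{-\lambda}W$.
- The first rule stops, and some test act is inspected. This contributes at most $T\rho\,\mathbb E_G[N_\lambda;N_\lambda<\infty]\le\rho Te^{-\lambda}\,\mathbb E_LN_\lambda=O(1)$.

Since $\sigma$ is optimal, $(1-e^{-\lambda})W\le(1+o(1))K\lambda$. This completes part (a).

**Step 3: The lower bound in Part (b).** Let $\beta=1-\rho$ and fix $\varepsilon\in(0,1)$. Use the deadline
$$n=\lfloor(1-\varepsilon)\varphi(\beta)K\log T/q\rfloor,$$
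and let $W$ be the regret from compliance. Consider a pure plan $\zeta$ that acts before period $n$; other plans gain nothing.

Let $N\ge1$ be the number of acts that $\zeta$ performs before period $n$ if none is detected. This is a stopping time of the signals of successive acts. The probability of a detection before period $n$ is $d_\theta=1-\mathbb E_\theta\beta^N\ge\rho$. By (1), $\varphi(\beta)d_G\le d_L$.

If there is no such detection, he refrains in all but $N$ of the first $n$ periods. The regret on this event is at least
$$\mathbb E_G[\beta^N(W-qN)]\ge W(1-d_G)-1/\rho.$$

After a detection before period $n$, he gets no information. Suppose the first detection occurs at the $j$-th act, and the first $j$ signals form the string $\mathbf y$. This event has probability $\pi_\theta=\rho\beta^{j-1}f_\theta(\mathbf y)$ in state $\theta$. The regret that follows it is at least $\delta^nr(q\pi_G,(1-q)\pi_L)$.

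Fix $J$ with $\beta^J<\varepsilon\rho$, and keep only the events with $j\le J$. Their total probability in $L$ is at least $d_L-\beta^J$. Their weights belong to a finite set that depends neither on $\zeta$ nor on $\delta$. By Lemma 2(b), uniformly in $\zeta$,
$$\begin{aligned}Z(x,\zeta)-W&\ge K\log T\,\big[d_L-\beta^J-(1-\varepsilon)\varphi(\beta)d_G-o(1)\big]-1/\rho\\&\ge K\log T\,\big[\varepsilon\rho-\beta^J-o(1)\big]-1/\rho.\end{aligned}$$
This is positive for large $T$, so the deadline strategy is obeyed. Now let $\varepsilon\downarrow0$.

**Step 4: The upper bounds in Parts (b) and (c).** By Proposition 2 and the remark before Step 1, it suffices to treat overt audits. Let $M$ be the supremum of $W/w_L$ over all weights with $w_L>0$, all sender's strategies and all pure best responses. By (A.5), $M$ is finite.

We may restrict the supremum to weights with $w_G\le\bar z\,w_L$. Indeed, no regret arises in $G$ before the receiver first refrains. The histories at which he first refrains are disjoint, and at each of them the updated weights satisfy $w_G\le r(w_G,w_L)$.

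Take then $w_L=1$ and $w_G\le\bar z$, and fix a sender's strategy and a best response $\sigma$. Put $\beta=1-\rho$ and $\lambda=\log(T(1+\bar z))$. Consider the following deviation.

- The receiver runs $\sigma$ and files its reports.
- Whenever $\sigma$ refrains he performs a hidden test act, until the rule $N^*$, applied to the test signals, stops.
- If a test act is inspected, he abandons $\sigma$ and follows the stopping rule $N_\lambda$ with fresh signals.

In state $L$ his regret is at most
$$B+c\,\mathbb E_LN^*+c\,(1-\mathbb E_L\beta^{N^*})\,\mathbb E_LN_\lambda.$$

In state $G$ he errs in two ways. The rule $N_\lambda$ may stop, which contributes at most $\bar zTe^{-\lambda}\le1$. Alternatively, the test may end after $n$ uninspected acts, and he then rejoins the original play. In that play, consider the event that he refrains at least $n$ times and the first $n$ of these periods are not inspected. He observes this event, and its probability in $L$ is at most $\beta^n$. By the definition of $M$, the regret in $G$ that follows it is at most $M\beta^n$. The test signals are independent of the original play, so the total contribution is at most $M\,\mathbb E_G\beta^{N^*}$.

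Using the optimality of $\sigma$ and taking the supremum, we obtain
$$M\,\big(1-\mathbb E_G\beta^{N^*}\big)\le1+c\,\mathbb E_LN^*+c\,\big(1-\mathbb E_L\beta^{N^*}\big)\,\mathbb E_LN_\lambda.\tag{A.6}$$
Here $\mathbb E_LN^*\le\mathbb E_LN_1<\infty$, and $D^O(\rho)\le(1-q)M$.

By Lemma 2, $\mathbb E_LN_\lambda\le(1+o(1))\log T/I$. For fixed $\rho>0$, (A.6) and Lemma 1(b) therefore give the upper bound in part (b).

For part (c), note that $\mathbb E_LN_\lambda=O(1+\log T)$ and $1-\mathbb E_L\beta^{N^*}\le\rho\,\mathbb E_LN^*$. Moreover,
$$1-\mathbb E_G\beta^{N^*}\ge\mathbb P_G(N^*=\infty)=1-\mathbb E_L\,e^{S_{N^*}}>0,$$
and the last quantity depends neither on $\rho$ nor on $\delta$. Substituting these bounds into (A.6) gives part (c). ∎
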